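\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Mc}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\Ih}{\widehat{\mathcal I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\hplug}{\hat h^{\mathrm{plug}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\logit}{logit}

\title{Sharp Guarantees for Linear Community Detection\\ after Link-Prediction Pretraining}
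\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node embeddings pretrained by link prediction (LP) are routinely passed to a linear classifier. In the stochastic block model, Chen, Wang and He bounded the error of such a classifier by $C\eps+\widetilde O(\sqrt{d/n})$. Here $\eps$ is the held-out LP excess risk of a norm-bounded model with $d$-dimensional embeddings, and $C$ grows exponentially with the norm budget. We determine the sharp form of this guarantee. For every encoder with a bilinear decoder, with no norm constraint and at every edge density, an explicit few-label linear classifier has error at most $(1+\eta)\eps/(2\I)+O(d\log(2d)/n)$. The tolerance $\eta>0$ is arbitrary, and $\I$ is a channel capacity determined by the block model alone. One label per community suffices when the bound is small. We prove that the coefficient $1/(2\I)$ is optimal for few-label classifiers, and that linear classifiers must pay a term of order $d/n$. Under the original norm bounds, a closed-form classifier has statistical term $O(1/n)$, independent of $d$. A version stated in terms of the training loss is informative once the degree is much larger than $\log n$, and this condition is sharp in order.
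\end{abstract}

\section{Introduction}

A common way to learn node representations without labels is to mask some node pairs and fit an encoder--decoder that predicts which pairs are edges \citep{kipf2016}. The embeddings are then frozen, and a linear classifier is fitted to a few labeled nodes. The loss of this link-prediction (LP) task is the main quantity available during pretraining, so one wants to know what it implies about the classifier.

\citet{chen2026} gave a finite-sample answer for the stochastic block model (SBM). Consider a norm-bounded encoder and bilinear decoder, with learned and true logits in $[-B,B]$ and held-out excess risk $\eps$. Their main theorem provides a linear classifier with
\begin{equation}\label{eq:old}
\err\;\le\;\frac{8\,\eps}{\mu_B\Delta_s^2}+\widetilde O\Bigl(\frac{B^2}{\Delta_s^2}\sqrt{\frac{d}{\tau n}}\Bigr),\qquad \mu_B\asymp e^{-B},
\end{equation}
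where $n$ counts nodes, $d$ is the embedding dimension, $\tau$ is the held-out fraction, and $\Delta_s$ measures community separation. They show that linear dependence on $\eps$ is unavoidable. They leave open whether $\mu_B$ can be replaced by a quantity intrinsic to the SBM, and what holds in sparse graphs. We therefore ask: \textbf{exactly how much classification error can one unit of LP excess risk cause, and which restrictions on the model are needed to control it?}

We show that no restriction is needed beyond the embedding dimension. For every $\eta>0$, an explicit few-label linear classifier satisfies
\begin{equation}\label{eq:new}
\err\;\le\;(1+\eta)\,\frac{\eps}{2\I}+O\Bigl(\frac{d\log(2d)}{\tau n}\Bigr).
\end{equation}
The \emph{information radius} $\I$, defined in \eqref{eq:radius}, depends only on the SBM and is always at least $\mu_B\Delta_s^2/8$. The hidden constant is uniform in the norms of the model and in the edge density.

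\paragraph{Contributions.} The paper has three parts.

\textbf{(1) A fast bound without norm constraints (Thm.~\ref{thm:main}, Cor.~\ref{cor:emp}).}
The statistical term falls from $\widetilde O(\sqrt{d/n})$ to $O(d\log(2d)/n)$, with no factor $\log n$. For fixed $d$ and $\tau$, it accounts for $O(1)$ misclassified nodes instead of $\widetilde O(\sqrt n)$. The bound in terms of the training loss becomes informative at degrees $\gg\log n$, where the earlier one requires degrees $\gg\sqrt n$.

\textbf{(2) A linear classifier from one label per community (Thm.~\ref{thm:main} Part~II, Prop.~\ref{prop:centroid}).}
We compare predicted edge probabilities in Kullback--Leibler (KL) divergence instead of comparing scores in Euclidean distance. The resulting rule is still linear in the embedding and needs no knowledge of the SBM parameters. For norm-bounded models it has a closed form and a dimension-free guarantee.

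\textbf{(3) Matching lower bounds (Thm.~\ref{thm:lower}).}
The coefficient $1/(2\I)$ cannot be lowered, the statistical term is optimal up to the factor $\log(2d)$, and the training loss certifies no recovery at degrees $o(\log n)$.

\paragraph{Scope and limitations.}
Like \eqref{eq:old}, our bound takes the attained LP risk as given and does not analyze optimization. It concerns a different linear classifier from that of \citet{chen2026}. The existence statement has explicit parameter dependence, but the constants in the few-label statements are large and have not been optimized. The lower bounds use worst-case models, which training need not produce. We report no experiments.

\section{Related Work}

\textbf{From pretraining losses to downstream error.}
The closest work is \citet{chen2026}. We adopt their setting and their plan of passing from held-out pairs to all pairs and then to nodes. \citet{davison2024} prove consistency of clustering for minimizers of the node2vec loss. Outside graphs, linear-probe guarantees are known for contrastive learning \citep{haochen2021} and for language models with small cross-entropy \citep{saunshi2021}. \citet{nielsen2025} show that models close in KL divergence can have very different representations when norms are unrestricted. Accordingly, our proof does not try to bound the mean squared error of the scores.

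\textbf{Community recovery and low-rank estimation.}
Procedures that work with the graph itself attain exponentially small error \citep{zhangzhou2016,gao2017,zhou2026}. Our classifiers see only the trained model and a few labels, and Thm.~\ref{thm:lower} gives the limits for that input. Likelihood estimators of low-rank logit matrices have been analyzed under entrywise or norm bounds \citep{davenport2014,dalavai2026}. \citet{srebro2004} handle unbounded low-rank matrices by counting sign patterns, which costs a factor $\log n$. We remove this factor by first confining the large errors to a staircase-shaped set. \citet{yan2026} use bases and pattern counting in a related way for exact matrix completion.

\textbf{Tools.}
Bregman divergences have linear decision boundaries \citep{banerjee2005}, and a KL radius is a channel capacity \citep{csiszar2004}. Our staircase is built by peeling, as in \citet{agarwal2008}, the barycentric spanners of \citet{awerbuch2008}. We also use offset symmetrization \citep{liang2015}, the exponential-moment method for likelihoods \citep{zhang2006}, and Grothendieck's inequality as in \citet{srebro2005}. Two of our lower bounds use polynomial embeddings in the spirit of \citet{chanpuriya2020}.

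\section{Theoretical Framework}

\subsection{Setting and Definitions}

\textbf{Graph and mask.} The nodes $[n]$ carry labels $c_i\in[K]$, with $K\ge2$. Community $\Cc_a$ has $\pi_an$ nodes, where $\pi_a\ge\pmin>0$. For $i<j$, the entries $A_{ij}\sim\Ber(p_{c_ic_j})$ are independent, with $p_{ab}=p_{ba}\in(0,1)$. The held-out set $\Hc$ is a uniformly random set of $\tau N$ of the $N=\binom n2$ pairs, independent of $A$, where $0<\tau<1$. Its complement $\Tc$ is the training set.

\textbf{Models and classifiers.} A \emph{model} consists of embeddings $z_1,\dots,z_n\in\R^d$, a symmetric matrix $W$, and a bias $\hat b$. Its scores are
\[
s(z,z')=\hat b+z^\top Wz',\qquad s_{ij}=s(z_i,z_j)\quad(i,j\in[n]).
\]
The model may depend on $(A,\Hc)$ in any way, so every encoder and training procedure is covered. A classifier $h:\R^d\to[K]$ has error $\err(h)=n^{-1}\sum_i\ind\{h(z_i)\ne c_i\}$. It is \emph{linear} if $h(z)=\arg\max_a(w_a^\top z+b_a)$. Ties always go to the smallest index.

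\textbf{LP risks.} Let $\psi(s)=\log(1+e^s)$ and $\sigma=\psi'$. The cross-entropy loss is $\ell(s;p)=\psi(s)-ps$, and the oracle scores are $m^\star_{ab}=\logit p_{ab}$. Put
\[
D_{ab}(s)=\ell(s;p_{ab})-\ell(m^\star_{ab};p_{ab})=\KL\bigl(\Ber(p_{ab})\,\|\,\Ber(\sigma(s))\bigr).
\]
For nodes $i,j$ we abbreviate $D_{ij}=D_{c_ic_j}(s_{ij})$. The population held-out excess risk, and the empirical excess risk on $\Ec\in\{\Hc,\Tc\}$, are
\[
\eps=\frac1{|\Hc|}\sum_{\{i,j\}\in\Hc}D_{ij},\qquad
\hat\eps_\Ec=\frac1{|\Ec|}\sum_{\{i,j\}\in\Ec}\bigl[\ell(s_{ij};A_{ij})-\ell(m^\star_{c_ic_j};A_{ij})\bigr].
\]
In the notation of \citet{chen2026}, $\eps=\eps_{\rm opt}+\eps_{\rm app}$ and $\mu_B=\sigma'(B)$.

\subsection{Key Quantities and Proof Strategy}\label{sec:strategy}

\textbf{Shape and density.} Define
\[
\Delta_s^2=\min_{a\ne b}\sum_c\pi_c(m^\star_{ac}-m^\star_{bc})^2,\qquad
\Lambda=\max_{a,b}m^\star_{ab}-\min_{a,b}m^\star_{ab}.
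\]
Our only standing assumption is identifiability, $\Delta_s>0$. The density is measured by $v_{ab}=p_{ab}(1-p_{ab})$ and $v=\max_{a,b}v_{ab}$. If all $p_{ab}$ are multiplied by a factor tending to zero, $\Delta_s$ and $\Lambda$ converge to positive limits. Constants that depend on them are therefore uniform in the density.

\textbf{Information radius.} For $x\in\R^K$, let
\begin{equation}\label{eq:radius}
F_a(x)=\sum_c\pi_cD_{ac}(x_c),\qquad \I=\min_{a\ne b}\,\min_{x\in\R^K}\max\{F_a(x),F_b(x)\}.
\end{equation}
Thus $\I$ is the least loss at which one score profile can serve two communities. Equivalently, consider the channel that takes a node's label in $\{a,b\}$ and outputs the community of a random partner together with the edge indicator. Then $\I$ is the least capacity of these channels. We show in App.~\ref{app:prelim} that
\begin{equation}\label{eq:Ibounds}
\tfrac18ve^{-\Lambda}\Delta_s^2\;\le\;\tfrac18\Delta_s^2\min_{a,b}v_{ab}\;\le\;\I\;\le\;ve^\Lambda .
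\end{equation}
In particular, $\I\ge\mu_B\Delta_s^2/8$ whenever $B\ge\max_{a,b}|m^\star_{ab}|$.

\textbf{Anchor classifiers.} Given \emph{anchors} $\zeta_1,\dots,\zeta_K\in\R^d$, set
\begin{equation}\label{eq:anchor}
h_\zeta(z)=\arg\min_aF_a\bigl(s(z,\zeta_1),\dots,s(z,\zeta_K)\bigr).
\end{equation}
The nonlinear part $\sum_c\pi_c\psi(x_c)$ of $F_a$ does not depend on $a$. Hence $h_\zeta$ is linear, with
\[
w_a=W\sum_c\pi_cp_{ac}\zeta_c,\qquad b_a=\sum_c\pi_c\bigl[\hat b\,p_{ac}+\ell(m^\star_{ac};p_{ac})\bigr].
\]
The definition of $\I$ gives the property we need:
\begin{equation}\label{eq:key}
h_\zeta(z)\ne a\quad\Longrightarrow\quad F_a\bigl(s(z,\zeta_1),\dots,s(z,\zeta_K)\bigr)\ge\I .
\end{equation}

\textbf{The plug-in classifier.} Fix $\eta\in(0,1]$, and put $\alpha=\eta/20$ and $M=\lceil(2/\alpha)^5\rceil$. From the model and labeled sets $L_a\subseteq\Cc_a$, we compute $\hplug$ in polynomial time as follows.
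\begin{enumerate}[label=(P\arabic*),itemsep=2pt]
\item \emph{Pseudo-labels.} Let $\operatorname{dist}(i,l)=n^{-1}\sum_j\min\{|s_{ij}-s_{lj}|,1\}$. Let $\tilde c_i$ be the label $a$ that minimizes the median of $\operatorname{dist}(i,l)$ over $l\in L_a$. Put $\tilde\Cc_a=\{i:\tilde c_i=a\}$.
\item \emph{Estimates.} Let $\hat\pi_a=|\tilde\Cc_a|/n$, and let $\hat m_{ab}$ be the median of $s_{ij}$ over $\tilde\Cc_a\times\tilde\Cc_b$. Define $\hat D,\hat F,\Ih,\hat h_\zeta$ by using $(\hat\pi,\hat m)$ in place of $(\pi,m^\star)$. If some $\tilde\Cc_a$ is empty or $\Ih=0$, return a constant classifier.
\item \emph{Confidence weights.} Set
\[
g_{ij}(a)=\min\Bigl\{\frac{\hat D_{a\tilde c_j}(s_{ij})}{\Ih},\frac M{\hat\pi_{\tilde c_j}}\Bigr\},\quad
\nu_i(a)=\frac1n\sum_jg_{ij}(a),\quad
u_i(a)=\min\bigl\{1,2(1-\alpha-\nu_i(a))_+\bigr\}.
\]
\item \emph{Selection.} To generate a candidate $\hat h_\zeta$, draw $r\in[M]$ with probability proportional to $1/r$, and let $\zeta_c$ be the mean embedding of $r$ independent uniform draws from $\tilde\Cc_c$. Among $\lceil4n/\alpha\rceil$ independent candidates, return one that minimizes $\Psi(h)=\sum_{i,a}u_i(a)\ind\{h(z_i)\ne a\}$.
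\end{enumerate}

\paragraph{Four-step proof strategy.}
Without norm bounds, the loss outside $\Hc$ can be arbitrarily large, so we truncate it. For $\xi\in(0,\frac12]$ and $T\ge1$, define
\[
\eps^T_\Ec=\frac1{|\Ec|}\sum_{\{i,j\}\in\Ec}\min\{D_{ij},2T\I\},\qquad
f_{ij}=\min\bigl\{(D_{ij}/\I-\xi)_+,\,T\bigr\},\qquad
\bar f=\frac1{n^2}\sum_{i,j\in[n]}f_{ij}.
\]
Note that $\eps^T_\Hc\le\eps$. Steps~0 and~1 give the chain $\hat\eps\to\eps^T\to\bar f$, and Steps~2 and~3 convert $\bar f$ into classification error. The proofs are in Apps.~\ref{app:0}--\ref{app:3}.

\begin{lemma}[Step 0: empirical $\to$ population]\label{lem:0}
Let $\Ec\in\{\Hc,\Tc\}$. There is $C=C(\xi,T,\Lambda)$ such that, with probability at least $1-e^{-n}$, every model satisfies
\[
(1-\xi)\,\eps^T_\Ec\le(\hat\eps_\Ec)_++\frac{Cnd\log n}{|\Ec|}.
\]
For $\Ec=\Hc$ and a single model that is independent of the held-out entries given $\Hc$, the bound holds with last term $C\log n/|\Hc|$ and probability at least $1-n^{-1}$.
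\end{lemma}
\noindent\emph{The likelihood controls its own noise.} A fractional moment of the likelihood ratio is at most one, however large the scores are.

\begin{lemma}[Step 1: held-out pairs $\to$ all pairs]\label{lem:1}
There is a universal $C_0$ such that, with probability at least $1-e^{-n}$ over $\Hc$, every model satisfies
\[
\bar f\le(1+4\xi)\frac{\eps^T_\Hc}{\I}+\frac{C_0Td}{\xi\tau n}\Bigl(\Lambda+\log\frac{dKT}{\xi}\Bigr).
\]
\end{lemma}
\noindent\emph{Large errors of a low-rank matrix cannot be scattered.} They lie in a staircase in which moderate errors have density of order at least $1/(d+K)$. It suffices to count sign patterns inside the staircase.

\begin{proposition}[Step 2: truncated loss $\to$ oracle error]\label{prop:2}
Let $T\ge1/\pmin$. Every model has anchors $\zeta$ with $\err(h_\zeta)\le\bar f/(1-\xi)$.
\end{proposition}
\noindent\emph{Few anchors make truncation harmless.} With one node per community as anchor, each decision involves only $K$ scores.

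\begin{proposition}[Step 3: truncated loss $\to$ plug-in error]\label{prop:3}
There are $\xi\le\eta/12$, $T\ge1/\pmin$ and $C$ with the following property. Fix a model, and draw each $L_a$ uniformly without replacement from $\Cc_a$, with $|L_a|\ge m\ge1$. With probability at least $1-K(C\bar f)^{\lceil m/2\rceil}-e^{-n}$,
\[
\err(\hplug)\le(1+\eta/2)\,\bar f/2 .
\]
The numbers $1/\xi,T,C$ depend only on $1/\eta,1/\pmin,e^\Lambda,1/\Delta_s$, and are polynomially bounded in them.
\end{proposition}
\noindent\emph{A misplaced node pays twice.} It incurs loss in both its row and its column. The random sample size $r$ prevents a few extreme scores from causing errors more cheaply.

\subsection{Main Results}

\begin{theorem}[Sharp transfer from LP risk to linear classification]\label{thm:main}
Let $\Delta_s>0$ and $\eta\in(0,1]$. With probability at least $1-2e^{-n}$ over $\Hc$, both of the following hold for every model of dimension $d$.

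\smallskip\noindent\textbf{Part I (Oracle).} For a universal constant $C_1$, some linear classifier $h^\star$ satisfies
\[
\err(h^\star)\le(1+\eta)\frac{\eps}{\I}+\frac{C_1\,d}{\eta\,\pmin\,\tau n}\Bigl(\Lambda+\log\frac d{\eta\,\pmin}\Bigr).
\]
\textbf{Part II (Plug-in).} Draw at least $m\ge1$ labeled nodes from each community, uniformly without replacement and independently of the model and $\Hc$. Then
\[
\err(\hplug)\le\mathcal B_n:=(1+\eta)\frac{\eps}{2\I}+\frac{C\,d\log(2d)}{\tau n}
\]
with probability at least $1-K(C\mathcal B_n)^{\lceil m/2\rceil}-e^{-n}$ over the labels and the draws in (P4). The constant $C$ depends only on $1/\eta,1/\pmin,e^\Lambda,1/\Delta_s$, and is polynomially bounded in them.
\end{theorem}

The number of labels affects only the confidence. One label per community gives failure probability $O(\mathcal B_n)$, and a constant number gives failure probability $1/n$ when $\mathcal B_n$ is polynomially small. The plug-in bound of \citet{chen2026} uses order $B\log n/\Delta_s$ labels per community.

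For a numerical comparison, take their baseline of three equal communities with $p_{\rm in}=0.10$ and $p_{\rm out}=0.04$. By symmetry, the inner minimum in \eqref{eq:radius} is attained at edge probabilities $(0.07,0.07,0.04)$, which gives $\I\approx0.00475$. The coefficient of $\eps$ falls from about $2650$ in \eqref{eq:old}, at their default norm budget, to $1/(2\I)\approx105$.

For the models they consider, steps (P3) and (P4) can be omitted and the dimension disappears.

\begin{proposition}[Centroid form under norm bounds]\label{prop:centroid}
Restrict to models with $\|z_i\|\le R$ and $\|W\|_{\rm op}\le W_{\max}$, with arbitrary bias. Let $\bar z_c$ be the mean embedding of $\tilde\Cc_c$. Then Part~II holds for the classifier $\hat h_{\bar z}$ with
\[
\mathcal B_n=(1+\eta)\frac{\eps}{2\I}+\frac{C}{\tau n},
\]
where $C$ now depends on $(\eta,\pmin,\Lambda,\Delta_s,W_{\max}R^2)$, not necessarily polynomially, but not on $d$.
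\end{proposition}

\begin{corollary}[Half-empirical and train-side bounds]\label{cor:emp}
Let $\Ec\in\{\Hc,\Tc\}$ and $\tau_\Ec=|\Ec|/N$. With probability at least $1-3e^{-n}$ over $(A,\Hc)$, both parts of Theorem~\ref{thm:main} hold for every model, with $\tau$ replaced by $\tau_\Ec$ and $\eps$ replaced by
\[
(1+\eta)(\hat\eps_\Ec)_++\frac{C'd\log n}{\tau_\Ec\,n},\qquad C'=C'(\eta,\pmin,\Lambda,\Delta_s).
\]
For $\Ec=\Hc$ and one model trained without the held-out entries, the second summand improves to $C'\log n/(\tau n^2)$, at an additional failure probability $n^{-1}$.
\end{corollary}

Since $\I\asymp v$, the train-side statistical term vanishes when the degree scale satisfies $nv\gg d\log n$. The extra term for a single held-out evaluation vanishes even at bounded degree. The corresponding terms in \citet{chen2026} are at least of order $1/(v\sqrt n)$.

\subsection{Optimality and Scope}

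In the asymptotic statements (a) and (c) below, $\tau$ tends to a limit in $(0,1)$.

\begin{theorem}[Lower bounds]\label{thm:lower}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{(Leading constant.)} Fix $(p_{ab})$ with distinct rows, positive proportions $\pi^\circ$, $m\ge1$ and $\gamma\in(0,1)$. For every small enough $\theta>0$ and all large $n$, there are two SBMs with these block probabilities and with proportions within $2\theta$ of $\pi^\circ$, and one model with $d=K+1$, $\|z_i\|=1$ and $\|W\|_{\rm op}\le(K+1)\Lambda$, such that the following holds. Let any randomized procedure map the model, $\Hc$, and $m$ labeled nodes per community to a classifier $h$, linear or not. In one of the two SBMs, with probability at least $1/3$,
\[
\eps\le3\theta\I\qquad\text{and}\qquad\err(h)\ge\gamma\,\frac{\eps}{2\I}+\frac{(1-\gamma)\theta}2 .
\]
\item \emph{(Statistical term.)} For every $\gamma>0$ there are $d_0,c_0>0$, depending only on $(\gamma,\pmin,\Lambda,\Delta_s)$, such that the following holds if $\tau\le1/4$ and $d_0\le d\le c_0\tau n$. With probability at least $1/2$ over $\Hc$, there is a model for which every linear classifier has
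\[
\err(h)\ge\gamma\,\frac{\eps}{\I}+\frac d{100\,\tau n}.
\]
The norms of its embeddings and of $W$ are bounded in terms of $d$ and $\Lambda$.
\item \emph{(Training loss.)} Let $p_{ab}=\rho_nq_{ab}$, with $q_{ab}>0$ and $\pmin$ fixed, $n\rho_n\to\infty$ and $n\rho_n=o(\log n)$. With probability tending to one, there is a model with $d=6$ and $\hat\eps_\Tc<0$ for which every classifier has error bounded below by a positive constant.
\end{enumerate}
\end{theorem}

Part (a) refines the node-moving example of \citet{chen2026}. Its proof also shows that even access to all labels cannot lower the coefficient below $1/(4\I)$. By (b), the order $1/(\tau n)$ is exact in Theorem~\ref{thm:main} for fixed $d\ge d_0$, and in Proposition~\ref{prop:centroid} for large fixed norm budgets.

\textbf{Consequence for a concrete architecture.}
\citet{chen2026} study a graph isomorphism network with spectral positional encoding, under their dense-regime, spectral and capacity assumptions (A1)--(A5). They prove that, with probability $1-n^{-c}$, this class contains a model with $\max_{i,j}|s_{ij}-m^\star_{c_ic_j}|\le\delta_n=O(\sqrt{\log n/n})$. Fix $d$ and $\tau$. The error matrix of that model has rank at most $d+K$, and hence nuclear norm $O(n\delta_n)$. The centered training adjacency has operator norm $O(\sqrt{n\log n})$ with high probability, by the matrix Bernstein inequality. That model therefore has $\hat\eps_\Tc\le\delta_n^2/8+O(\delta_n\sqrt{\log n/n})=O(\log n/n)$. By Corollary~\ref{cor:emp}, a model whose training loss is within $\hat\rho$ of the in-class infimum admits a linear classifier with error $O(\hat\rho+\log n/n)$. The earlier bound was $O(\hat\rho)+\widetilde O(n^{-1/2})$.

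\section{Conclusion}

In the SBM, one unit of held-out LP excess risk can cause $1/(2\I)$ units of few-label classification error, and asymptotically no more. This holds at every density and without norm constraints, up to a statistical term that is optimal within a factor $\log(2d)$. We do not know whether that factor is necessary. Extending the result to degree-corrected models, and showing that gradient training reaches $\eps=o(\I)$, also remain open.

\appendix

\section{Preliminaries}\label{app:prelim}

We use two standard facts. First, the Chernoff and Bernstein bounds remain valid for sampling without replacement \citep{hoeffding1963}. Second, $k$ real polynomials of degree at most two in $V$ variables have at most
\begin{equation}\label{eq:warren}
\bigl(16e\max\{k/V,1\}\bigr)^V
\end{equation}
sign patterns in $\{-,0,+\}^k$ \citep{warren1968,goldberg1995}. Every model has the form $s_{ij}=\langle x_i,y_j\rangle$ with $x_i,y_j\in\R^{d+1}$. Hence \eqref{eq:warren} applies, with $V=2n(d+1)$, to any $k$ comparisons of scores with fixed thresholds.

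\begin{lemma}[Curvature]\label{lem:curv}
For all $t\in\R$,
\[
\tfrac13v_{ab}\min\{t^2,|t|\}\le D_{ab}(m^\star_{ab}+t)\le v_{ab}e^{|t|},
\]
and $D_{ab}(m^\star_{ab}+t)\le v_{ab}t^2$ if $|t|\le1$. Moreover, $v_{ab}\ge ve^{-\Lambda}$ and \eqref{eq:Ibounds} holds.
\end{lemma}

\begin{proof}
Since $|(\log\sigma')'|\le1$, we have $e^{-|t|}\le\sigma'(m+t)/\sigma'(m)\le e^{|t|}$. This gives $v_{ab}\ge ve^{-\Lambda}$. Put $\phi(x)=e^x-x-1$. Integrating $D_{ab}''=\sigma'$ twice gives
\[
v_{ab}\,\phi(-|t|)\le D_{ab}(m^\star_{ab}+t)\le v_{ab}\,\phi(|t|).
\]
On $[0,1]$ we have $\phi(x)\le x^2$ and $\phi(-x)\ge x^2/2-x^3/6\ge x^2/3$. For $x\ge1$, convexity gives $\phi(-x)\ge x\phi(-1)\ge x/3$. This proves the bounds on $D_{ab}$.

Clipping each $x_c$ to $[\min m^\star,\max m^\star]$ increases no $F_a$. On this interval $\sigma'\ge v_{\min}:=\min_{a,b}v_{ab}$, because $\sigma'$ is unimodal. For such $x$ and $a\ne b$,
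\[
F_a(x)+F_b(x)\ge\frac{v_{\min}}2\sum_c\pi_c\bigl[(x_c-m^\star_{ac})^2+(x_c-m^\star_{bc})^2\bigr]\ge\frac{v_{\min}\Delta_s^2}4 .
\]
This gives the lower bounds in \eqref{eq:Ibounds}. The choice $x_c=m^\star_{ac}$ gives the upper bound.
\end{proof}

The next lemma combines the redundancy--capacity identity with the theorem of \citet{majani1991} on optimal inputs of binary channels. We include a short proof.

\begin{lemma}[Dual form]\label{lem:dual}
For $a\ne b$ there is $\lambda\in[\frac13,\frac23]$ such that $\lambda F_a+(1-\lambda)F_b\ge\I$ on $\R^K$.
\end{lemma}

\begin{proof}
Let $Q_a$ be the law of $(c,y)$, where $c\sim\pi$ and $y\sim\Ber(p_{ac})$. Put $\bar Q_t=tQ_a+(1-t)Q_b$. The minimum of $tF_a+(1-t)F_b$ is attained at $\sigma(x_c)=tp_{ac}+(1-t)p_{bc}$, and equals the mutual information
\[
J(t)=t\KL(Q_a\|\bar Q_t)+(1-t)\KL(Q_b\|\bar Q_t).
\]
We have $J(0)=J(1)=0$ and $J'(t)=\KL(Q_a\|\bar Q_t)-\KL(Q_b\|\bar Q_t)$. At the maximizer $\lambda\in(0,1)$ the two divergences agree, so $J(\lambda)=\min_x\max\{F_a,F_b\}\ge\I$.

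Let $k(t)=-J''(t)=\sum(Q_a-Q_b)^2/\bar Q_t>0$. The function $tk(t)$ is increasing, so
\[
\lambda^2k(\lambda)\ge\int_0^\lambda tk(t)\,dt=J(\lambda)=\int_\lambda^1(1-t)k(t)\,dt\ge\lambda k(\lambda)\bigl(\log(1/\lambda)-1+\lambda\bigr).
\]
Thus $\lambda\ge1/e$, and by symmetry $1-\lambda\ge1/e$.
\end{proof}

\begin{lemma}[Random sample size]\label{lem:walk}
Let $Y_1,Y_2,\dots\ge0$ be i.i.d.\ with mean $\mu\le1-\alpha/2$, and draw $r$ independently as in (P4). Then $\Prob(Y_1+\dots+Y_r\ge r)\le\mu/4$.
\end{lemma}

\begin{proof}
Every random walk $S_k$ satisfies the Sparre Andersen identity \citep[Sec.~XII.7]{feller1971}
\[
\sum_{k\ge1}\frac1k\Prob(S_k>0)=-\log\Prob(S_k\le0\text{ for all }k\ge1).
\]
Apply it to the increments $Y_k-t$, where $\mu<t<1$. The sample means of the $Y_k$ form a nonnegative reverse martingale, so Doob's inequality gives $\Prob(S_k>0\text{ for some }k)\le\mu/t$. Letting $t\uparrow1$ and using convexity,
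\[
\sum_{k\ge1}\frac1k\Prob(Y_1+\dots+Y_k\ge k)\le-\log(1-\mu)\le\frac{\mu\log(2/\alpha)}{1-\alpha/2}.
\]
Divide by $\sum_{k\le M}1/k\ge5\log(2/\alpha)$.
\end{proof}

\section{Proof of Step 0 (Lemma~\ref*{lem:0})}\label{app:0}

Condition on $\Hc$. Put $t_0=6Te^{2\Lambda}$ and $\lambda=\xi/(3t_0)$.

\smallskip\noindent\textbf{(a) One pair.} Fix a pair $\{i,j\}$ in block $(a,b)$, and write $m^\star=m^\star_{ab}$ and $D(t)=D_{ab}(m^\star+t)$. By Lemma~\ref{lem:curv},
\begin{equation}\label{eq:t0}
|t|\ge t_0\quad\Longrightarrow\quad D(t)\ge2T\I .
\end{equation}
Let $Y=\ell(m^\star+t;A_{ij})-\ell(m^\star;A_{ij})$. Since $\log\E e^{xA_{ij}}=\psi(m^\star+x)-\psi(m^\star)$,
\[
J(t):=-\log\E e^{-\lambda Y}=\lambda D(t)-D(\lambda t).
\]
For $|t|\le t_0$, Lemma~\ref{lem:curv} gives $D(\lambda t)\le v_{ab}\lambda^2t^2\le3t_0\lambda^2D(t)=\xi\lambda D(t)$. Also, $J'(t)=\lambda[\sigma(m^\star+t)-\sigma(m^\star+\lambda t)]$ has the sign of $t$. Together with \eqref{eq:t0}, this gives $J(t)\ge\lambda(1-\xi)\min\{D(t),2T\I\}$ for all $t$.

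\smallskip\noindent\textbf{(b) One matrix.} By independence and Markov's inequality, any fixed score matrix satisfies
\begin{equation}\label{eq:fixed}
(1-\xi)\eps^T_\Ec\le\hat\eps_\Ec+\frac{x}{\lambda|\Ec|}
\end{equation}
with probability at least $1-e^{-x}$. Taking $x=\log n$ proves the second claim.

\smallskip\noindent\textbf{(c) All models.} If $v<1/n$, then $\eps^T_\Ec\le2Te^\Lambda/n$ and the first claim is trivial. Otherwise $|m^\star_{ab}|\le\log(1/v_{ab})\le\log n+\Lambda$. Round each score to the nearest multiple of $1/n$ in $[-B',B']$, where $B'=\lceil\log n+\Lambda+t_0\rceil$.

The losses are $1$-Lipschitz, and clipping increases $\ell(\cdot\,;A_{ij})$ by at most $e^{-B'}$. Hence rounding increases $\hat\eps_\Ec$ by at most $1/n$. By \eqref{eq:t0}, it changes $\eps^T_\Ec$ by at most $1/n$. The rounded matrix is determined by $2nB'N$ comparisons with fixed thresholds, so by \eqref{eq:warren} it takes at most $\exp(Cnd\log n)$ values. Apply \eqref{eq:fixed} to each of them with $x=n+Cnd\log n$, and note that $2/n\le nd/|\Ec|$. \qed

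\section{Proof of Step 1 (Lemma~\ref*{lem:1})}\label{app:1}

\begin{lemma}[Staircase ordering]\label{lem:stair}
Let $E$ be a matrix of rank at most $q$, and let $\delta>0$. The columns of $E$ can be ordered so that the following holds in every row. If the entry in position $w$ exceeds $\delta$ in absolute value, then at least $w/q$ of the first $w$ entries exceed $\delta/q$ in absolute value.
\end{lemma}

\begin{proof}
Among the remaining columns, choose a basis of their span with maximal volume, and list it next. Repeat until only zero columns remain, and list these last. By Cramer's rule, every column is a combination, with coefficients in $[-1,1]$, of each earlier basis. A nonzero column in position $w$ belongs to the $g$th basis for some $g\ge w/q$. If its entry in some row exceeds $\delta$ in absolute value, then each of the $g-1$ earlier bases has an entry exceeding $\delta/q$ in that row. The column itself supplies one more.
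\end{proof}

We now prove Lemma~\ref{lem:1}. The symmetric matrix $E_{ij}=s_{ij}-m^\star_{c_ic_j}$ has rank at most $q=d+K$. Set
\[
G=\lceil T/\xi\rceil,\qquad\delta=\sqrt{\frac{\xi\I}{ve^\Lambda}}\le1,\qquad\gamma=\frac{\xi e^{-2\Lambda}}{3q^2},\qquad\theta=\frac{\xi\gamma}{80\,qG}.
\]

\noindent\textbf{(a) Level sets.} Define sets of unordered pairs by $U_0=\{|E_{ij}|>\delta/q\}$ and $U_k=\{D_{ij}>k\xi\I\}$ for $1\le k\le G$. Since $D_{ab}$ is convex, membership of a pair in $U_k$ is determined by comparing its score with two fixed thresholds. For each pair,
\begin{equation}\label{eq:layers}
f_{ij}\le\xi\sum_{k=1}^G\ind\{\{i,j\}\in U_k\}\le\min\{D_{ij}/\I,\,2T\}.
\end{equation}
By Lemma~\ref{lem:curv}, pairs in $U_1$ have $|E_{ij}|>\delta$, and pairs in $U_0$ have $D_{ij}\ge\gamma\I$. With $\Sigma=|\Hc|\,\eps^T_\Hc/\I$, the latter gives $|U_0\cap\Hc|\le\Sigma/\gamma$.

\smallskip\noindent\textbf{(b) Counting staircases.} A \emph{staircase} $\Omega$ consists of a chain $J_0\subset J_1\subset\dots\subset J_{\lceil\log_2n\rceil}=[n]$ with $|J_l|=\min\{2^l,n\}$, and a set $\Omega_i$ for each row $i$. Each $\Omega_i$ is either empty or a member of the chain of size at least $1/\tau$. The area is $a(\Omega)=\sum_i|\Omega_i|$. We also write $\Omega$ for the set of pairs $\{i,j\}$ with $j\in\Omega_i\setminus\{i\}$, which has at most $a(\Omega)$ elements.

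Choosing each $J_l$ as a subset of $J_{l+1}$ shows that there are at most $8^n$ chains. Using $e^{-x}\le1/x$,
\begin{equation}\label{eq:kraft}
\sum_\Omega e^{-\theta\tau a(\Omega)}\le8^n\Bigl(1+\sum_{l:|J_l|\ge1/\tau}\frac1{\theta\tau|J_l|}\Bigr)^n\le8^n(1+3/\theta)^n\le(32/\theta)^n.
\end{equation}

\noindent\textbf{(c) Concentration.} Let $Q=C_2nd\log(2G/\theta)\ge n$, with $C_2$ a large universal constant. We claim that, with probability at least $1-e^{-n}$, all staircases, all $0\le k\le G$ and all models satisfy
\begin{equation}\label{eq:conc}
(1-\xi)\tau|U_k\cap\Omega|\le|U_k\cap\Hc|+\frac{5\theta\tau a(\Omega)+Q}{\xi}.
\end{equation}
First replace $\Hc$ by a set $\chi$ that contains each pair independently with probability $\tau$. Let $\chi'$ be an independent copy. Fix $\Omega$ and $k$, let $U$ range over the sets $U_k\cap\Omega$ produced by all models, and put $X=\max_U[(1-\xi)\tau|U|-|U\cap\chi|]$. By Jensen's inequality,
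\[
\E e^{\xi X}\le\E\max_U\exp\bigl(\xi[(1-\xi)|U\cap\chi'|-|U\cap\chi|]\bigr).
\]
Pairs in $\chi\cap\chi'$ contribute negatively to the bracket and can be dropped. Condition on $Y=\Omega\cap(\chi\triangle\chi')$. Each pair of $U\cap Y$ contributes $1-\xi$ or $-1$, independently and with equal probability, and
\[
\tfrac12\bigl(e^{\xi(1-\xi)}+e^{-\xi}\bigr)=e^{-\xi^2/2}\cosh(\xi-\xi^2/2)\le1 .
\]
The conditional expectation is therefore at most the number of distinct sets $U\cap Y$. By \eqref{eq:warren} and the inequality $\max\{2x,1\}\le e^{\theta x}/\theta$ for $x\ge0$, this number is at most $(44/\theta)^Ve^{\theta|Y|}$. Also, $\E e^{\theta|Y|}\le\exp(2\tau(e^\theta-1)a(\Omega))\le e^{4\theta\tau a(\Omega)}$. Markov's inequality now gives
\[
\Prob\bigl(\xi X>5\theta\tau a(\Omega)+Q\bigr)\le(44/\theta)^Ve^{-\theta\tau a(\Omega)-Q}.
\]
Sum over $k$ and $\Omega$ using \eqref{eq:kraft}. Finally, $\Hc$ has the law of $\chi$ given $|\chi|=\tau N$. This size is the binomial mode, so it has probability at least $1/(N+1)$. Thus \eqref{eq:conc} fails with probability at most $(N+1)(G+1)(32/\theta)^n(44/\theta)^Ve^{-Q}\le e^{-n}$.

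\smallskip\noindent\textbf{(d) The staircase of a model.} Fix a model and order the columns of $E$ by Lemma~\ref{lem:stair}. Let the $J_l$ be prefixes in this order. Let $w_i$ be the last position in row $i$ at which $|E_{ij}|>\delta$, or $0$ if there is none. If $w_i<1/\tau$, set $\Omega_i=\emptyset$. Otherwise let $\Omega_i$ be the smallest $J_l$ of size at least $w_i$, so that $|\Omega_i|\le2w_i$. Writing $a=a(\Omega)$, we have
\[
|U_k|\le|U_k\cap\Omega|+\frac n\tau\quad(k\ge1),\qquad|U_0\cap\Omega|\ge\frac12\Bigl(\frac a{2q}-n\Bigr).
\]
The first bound holds because a row with $\Omega_i=\emptyset$ has fewer than $1/\tau$ entries with $|E_{ij}|>\delta$. The second follows from Lemma~\ref{lem:stair}, after removing the diagonal and allowing for double counting.

Apply \eqref{eq:conc} with $k=0$. Since $1-\xi\ge1/2$ and $5\theta/\xi\le1/(16q)$,
\[
\frac{\tau a}{8q}-\frac n4\le\frac\Sigma\gamma+\frac{\tau a}{16q}+\frac Q\xi .
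\]
Hence $\tau a\le16q(\Sigma/\gamma+2Q/\xi)$, which gives $5G\theta\tau a\le\xi\Sigma+2Q$.

\smallskip\noindent\textbf{(e) Assembly.} Multiply \eqref{eq:conc} by $\xi$, sum over $k\ge1$, and use \eqref{eq:layers} and (d):
\[
(1-\xi)\tau\sum_{i<j}f_{ij}\le\Sigma+5G\theta\tau a+GQ+Gn\le(1+\xi)\Sigma+4GQ .
\]
The diagonal adds at most $T/n$ to $\bar f$. Therefore
\[
\bar f\le\frac{1+\xi}{1-\xi}\cdot\frac{\eps^T_\Hc}\I+\frac{16GQ}{\tau n^2}+\frac Tn .
\]
The lemma follows from $(1+\xi)/(1-\xi)\le1+4\xi$ and $\log(2G/\theta)=O(\Lambda+\log(dKT/\xi))$. \qed

\section{Proof of Step 2 (Proposition~\ref*{prop:2})}\label{app:2}

Draw $j_c$ uniformly from $\Cc_c$ for each $c$, and set $\zeta_c=z_{j_c}$. If $h_\zeta(z_i)\ne c_i$, then \eqref{eq:key} gives $\sum_c\pi_c(D_{ij_c}/\I-\xi)_+\ge1-\xi$. Since $\pi_cT\ge1$, this inequality survives truncation at $T$, so $\sum_c\pi_cf_{ij_c}\ge1-\xi$. The last sum has mean $n^{-1}\sum_jf_{ij}$. Markov's inequality, averaged over $i$, gives $\E\err(h_\zeta)\le\bar f/(1-\xi)$. Some choice of anchors is at least as good as the mean. \qed

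\section{Proof of Step 3 (Proposition~\ref*{prop:3})}\label{app:3}

Set $T=2M/\pmin$, $\delta=\sqrt{6\xi}\,e^\Lambda$ and $\omega=C_3\sqrt\xi$. The constant $C_3\ge1$ is fixed in (b), and is polynomial in $1/\pmin,e^\Lambda,1/\Delta_s$. Choose $\xi\le\eta/12$ so that
\begin{equation}\label{eq:xi}
4(\delta+\xi)<\pmin\min\{\Delta_s,1\},\qquad24\xi<\pmin^2,\qquad\omega T\le\alpha\pmin/8 .
\end{equation}
An inverse polynomial in the stated parameters suffices.

\smallskip\noindent\textbf{(a) Regular nodes and pseudo-labels.} Call $(i,j)\in[n]^2$ \emph{accurate} if $D_{ij}\le2\xi\I$. By Lemma~\ref{lem:curv}, accurate pairs have $|s_{ij}-m^\star_{c_ic_j}|\le\delta$. All other pairs have $f_{ij}\ge\xi$. Call node $i$ \emph{regular} if at most $\xi n$ pairs in its row are inaccurate. Let $I$ be the set of irregular nodes, and let $\beta=|I|/n$. Then
\begin{equation}\label{eq:beta}
\xi^2\beta\le\frac1{n^2}\sum_{i\in I}\sum_jf_{ij}\le\bar f .
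\end{equation}
If $\beta>\xi$, the proposition is vacuous for $C\ge\xi^{-3}$, so assume $\beta\le\xi$. A union bound over subsets of the draws shows that at least half of $L_a$ is irregular with probability at most $(4\beta/\pmin)^{\lceil m/2\rceil}$. By \eqref{eq:beta}, this accounts for the term $K(C\bar f)^{\lceil m/2\rceil}$. From now on, assume that every $L_a$ has a strict majority of regular nodes.

For regular $i$ and $l$, the value $\operatorname{dist}(i,l)$ is within $2(\delta+\xi)$ of $\sum_c\pi_c\min\{|m^\star_{c_ic}-m^\star_{c_lc}|,1\}$. This sum is zero if $c_i=c_l$, and is at least $\pmin\min\{\Delta_s,1\}$ otherwise. Each median in (P1) lies between two values attained at regular $l$. By \eqref{eq:xi}, $\tilde c_i=c_i$ for every regular $i$.

\smallskip\noindent\textbf{(b) Estimates.} It follows that $|\hat\pi_c-\pi_c|\le\beta$ and $\hat\pi_c\ge\pmin/2$, so $g_{ij}(a)\le T$. Each block $\tilde\Cc_a\times\tilde\Cc_b$ has at least $\pmin^2n^2/4$ pairs. All but $3\xi n^2$ of them are accurate and have regular endpoints. By \eqref{eq:xi} these form a strict majority, so $|\hat m_{ab}-m^\star_{ab}|\le\delta\le1$.

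The derivative of $\KL(\Ber(\sigma(x))\|\Ber(\sigma(s)))$ in $x$ is $\sigma'(x)(x-s)$. By Lemma~\ref{lem:curv}, for every $s$,
\[
|\hat D_{ab}(s)-D_{ab}(s)|\le ev\delta\bigl(|s-m^\star_{ab}|+1\bigr)\le e\delta\bigl(2v+3e^\Lambda D_{ab}(s)\bigr)=O(\sqrt\xi)\bigl(\I+D_{ab}(s)\bigr).
\]
Here and in the next sentence, the implied constants are polynomial in $1/\pmin,e^\Lambda,1/\Delta_s$. Summing over communities gives $|\hat F_a-F_a|\le O(\sqrt\xi)(\I+F_a)$, and hence $\Ih=(1+O(\sqrt\xi))\I$. For a suitable $C_3$, we therefore have
\begin{equation}\label{eq:pert}
\Ih\ge\I/2,\qquad\hat D_{ab}(s)/\Ih\le(1+\omega)\bigl(D_{ab}(s)/\I-\xi\bigr)_++\omega .
\end{equation}
Since $g_{ij}\le T$, it follows that $g_{ij}(c_i)\le(1+\omega)f_{ij}+\omega$ for all $i$ and all regular $j$. Define $y_i=n^{-1}\sum_{j\notin I}f_{ij}\le T$. Then
\begin{equation}\label{eq:nu-y}
\nu_i(c_i)\le(1+\omega)y_i+\omega+\beta T\le y_i+\alpha .
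\end{equation}
Regular nodes have $y_i\le\xi+\xi T<1/4$. Finally, the symmetry of $f$ gives
\begin{equation}\label{eq:twice}
\frac12\sum_{i\notin I}y_i+\sum_{i\in I}y_i\le\frac{n\bar f}2 .
\end{equation}

\noindent\textbf{(c) At most one label has positive weight.} Fix $i$. For a tuple $(j_c)\in\prod_c\tilde\Cc_c$, put $X_a=\sum_c\hat\pi_cg_{ij_c}(a)$. Its mean over all tuples is $\nu_i(a)$. A truncated summand equals $M$, so
\begin{equation}\label{eq:X}
X_a\ge\min\bigl\{\hat F_a(s_{ij_1},\dots,s_{ij_K})/\Ih,\;M\bigr\}.
\end{equation}
Let $a\ne b$, and take $\lambda$ from Lemma~\ref{lem:dual} applied to $(\hat\pi,\hat m)$. Since $M\ge3$, \eqref{eq:X} gives $\lambda X_a+(1-\lambda)X_b\ge1$. Averaging over tuples and using $\lambda/(1-\lambda)\ge1/2$, we obtain
\begin{equation}\label{eq:gap}
\nu_i(a)<1\quad\Longrightarrow\quad\nu_i(b)\ge1+\tfrac12\bigl(1-\nu_i(a)\bigr)\quad\text{for all }b\ne a .
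\end{equation}
In particular, $u_i(a)>0$ for at most one label $a$.

\smallskip\noindent\textbf{(d) One node under a random candidate.} An \emph{ideal} candidate is generated as in (P4), but draws only regular members of each $\tilde\Cc_c$. The irregular share of $\tilde\Cc_c$ is at most $\beta'=2\beta/\pmin$, and $KM\beta'\le\alpha/4$ by \eqref{eq:xi}. A real and an ideal candidate can therefore be coupled to agree with probability at least $1-\alpha/4$.

Let $P_i(a)$ be the probability that an ideal candidate does not assign label $a$ to $z_i$. We claim that
\begin{equation}\label{eq:P}
u_i(a)>0\ \Longrightarrow\ P_i(a)\le\tfrac14,\qquad\qquad u_i(c_i)>0\ \Longrightarrow\ P_i(c_i)\le\tfrac12y_i .
\end{equation}
Suppose $u_i(a)>0$, so that $\nu_i(a)<1-\alpha$. The candidate is built from $r$ independent tuples of regular nodes. For each tuple,
\[
\E X_a\le\frac{\nu_i(a)}{1-\beta'}\le1-\frac{3\alpha}4 .
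\]
Hence $Y=(X_a-\alpha/4)_+/(1-\alpha/4)$ has mean $\mu\le1-\alpha/2$.

If the candidate does not assign $a$, then \eqref{eq:key} and the convexity of $\hat F_a$ show that the $r$ values of $\hat F_a(s_{ij_1},\dots,s_{ij_K})/\Ih$ sum to at least $r$. By \eqref{eq:X} and $r\le M$, so do the $r$ values of $X_a$, and therefore so do those of $Y$. Lemma~\ref{lem:walk} gives $P_i(a)\le\mu/4$, which proves the first claim. If $a=c_i$, then $X_a\le\omega+(1+\omega)\sum_c\hat\pi_cf_{ij_c}$ and $\omega\le\alpha/4$, so
\[
\mu\le\frac{(1+\omega)\,y_i}{(1-\beta')(1-\alpha/4)}\le2y_i .
\]
This proves the second claim.

\smallskip\noindent\textbf{(e) Charging errors to loss.} Let $\Psi^+(h)=\Psi(h)+\sum_i(1-u_i(c_i))$. Then $n\err(h)\le\Psi^+(h)$, and minimizing $\Psi$ is the same as minimizing $\Psi^+$. For an ideal candidate, $\E\Psi^+=\sum_i\Xi_i$, where
\[
\Xi_i=1-u_i(c_i)+\sum_au_i(a)P_i(a).
\]
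Write $\nu=\nu_i(c_i)$. By (c) and \eqref{eq:P}, there are three cases.
\begin{itemize}[itemsep=1pt]
\item If $u_i(c_i)=1$, then $\Xi_i=P_i(c_i)\le y_i/2$.
\item If $u_i(c_i)<1$ and no other label has positive weight, then $\Xi_i\le1-u_i(c_i)/2\le\nu+\alpha$.
\item If $u_i(a)>0$ for some $a\ne c_i$, then $\Xi_i\le1+u_i(a)/4\le1+\frac12(1-\nu_i(a))\le\nu$, by \eqref{eq:gap}.
\end{itemize}
In the last two cases $\nu>1/2-\alpha$, so \eqref{eq:nu-y} gives $y_i>1/4$. Hence $i\in I$ and $\Xi_i\le y_i+2\alpha\le(1+8\alpha)y_i$. By \eqref{eq:twice},
\[
\E\Psi^+\le(1+8\alpha)\,n\bar f/2 .
\]

\noindent\textbf{(f) Selection.} By Markov's inequality, an ideal candidate has $\Psi^+\le(1+\alpha)(1+8\alpha)n\bar f/2$ with probability at least $\alpha/2$. A real candidate does so with probability at least $\alpha/4$. All $\lceil4n/\alpha\rceil$ candidates fail with probability at most $e^{-n}$. Since $(1+\alpha)(1+8\alpha)\le1+\eta/2$, the proposition follows. \qed

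\section{Main Theorem, Centroid Form, and Empirical Bounds}

\subsection{Proof of Theorem~\ref*{thm:main}}

For Part~I, combine Lemma~\ref{lem:1} and Proposition~\ref{prop:2} with $\xi=\eta/10$ and $T=1/\pmin$. Here $(1+4\xi)/(1-\xi)\le1+\eta$ and $K\le1/\pmin$.

For Part~II, apply Lemma~\ref{lem:1} again, with the parameters of Proposition~\ref{prop:3}. Since $(1+\eta/2)(1+4\xi)\le1+\eta$, we obtain $(1+\eta/2)\bar f/2\le\mathcal B_n$. This bounds the error. It also gives $\bar f\le2\mathcal B_n$, which bounds the failure probability after enlarging $C$. \qed

\subsection{Proof of Proposition~\ref*{prop:centroid}}

Let $\kappa=W_{\max}R^2$. In this proof, $O(\cdot)$ hides constants that depend on $(\eta,\pmin,\Lambda,\Delta_s,\kappa)$. Run App.~\ref{app:3}(a)--(b) with $T=\max\{2M/\pmin,\,48e^{\Lambda+2\kappa}/\Delta_s^2\}$ and with $\xi$ satisfying \eqref{eq:xi}. Set $k_j=1$ for $j\in I$ and $k_j=2$ otherwise, and define
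\[
\bar f_I=\frac1{n^2}\sum_{i\in I}\sum_jk_jf_{ij}.
\]
By \eqref{eq:beta}, $\xi^2\beta\le\bar f_I$. The conclusions of App.~\ref{app:3}(a)--(b) therefore hold except with probability $K(O(\bar f_I))^{\lceil m/2\rceil}$ over the labels.

\smallskip\noindent\textbf{(a) Error.} Each $\hat m_{ab}$ is a median of scores, so $|s_{ij}-\hat m_{ab}|\le2\kappa$. Lemma~\ref{lem:curv} and \eqref{eq:pert} give $\hat D_{ab}(s_{ij})/\Ih\le2ev\,e^{2\kappa}/\I\le T$. The derivation of \eqref{eq:nu-y} thus applies without truncation, and gives
\[
\frac1n\sum_j\hat D_{c_i\tilde c_j}(s_{ij})/\Ih\le y_i+\alpha .
\]
If $\hat h_{\bar z}(z_i)\ne c_i$, the left side is at least $1$, by \eqref{eq:key} and Jensen's inequality. Then $y_i\ge1-\alpha$, so $i\in I$. Hence $\err(\hat h_{\bar z})\le\bar f_I/(2(1-\alpha))$.

\smallskip\noindent\textbf{(b) Dimension-free transfer.} Let $\chi$ be the symmetric indicator matrix of $\Hc$, with zero diagonal. Apply Bernstein's inequality and take a union bound over the $4^n$ choices of $I',J\subseteq[n]$. With probability at least $1-e^{-n}$, all of them satisfy
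\[
\Bigl|\sum_{i\in I',\,j\in J}(\chi_{ij}-\tau)\Bigr|=O\bigl(n\sqrt{\tau|I'|}+n\bigr).
\]
Let $\Gamma$ be the maximum of the left side over $I'\subseteq I$ and all $J$.

On each block, $f_{ij}$ is a function of $z_i^\top Wz_j\in[-\kappa,\kappa]$ with values in $[0,T]$. This function is $O(1)$-Lipschitz, uniformly in the bias. Indeed, wherever it is below $T$, \eqref{eq:t0} gives $|s_{ij}-m^\star_{ab}|\le t_0$, so $|D_{ab}'|\le ve^{t_0}=O(\I)$. A Bernstein polynomial with degree and coefficients $O(1)$ therefore approximates it within $\xi^3/12$.

Using tensor powers of $z_i/R$ and $RWz_j$, together with community indicators, we obtain vectors $\varphi_i,\varphi_j'$ of norm $O(1)$ with $|k_jf_{ij}-\langle\varphi_i,\varphi'_j\rangle|\le\xi^3/6$. Grothendieck's inequality bounds $\sum_{i\in I}\sum_j(\tau-\chi_{ij})\langle\varphi_i,\varphi'_j\rangle$ by $8\Gamma\max_i\|\varphi_i\|\max_j\|\varphi'_j\|$. Also, $\sum_{i\in I}\sum_j|\tau-\chi_{ij}|\le2\tau n|I|+\Gamma$. By the inequality of arithmetic and geometric means,
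\[
\sum_{i\in I}\sum_j(\tau-\chi_{ij})k_jf_{ij}\le\frac{\xi^3}3\tau n|I|+O(\Gamma)\le\xi^3\tau n|I|+O(n)\le\xi\tau n^2\bar f_I+O(n).
\]
On the other hand, $\sum_{i\in I}\sum_j\chi_{ij}k_jf_{ij}\le2\sum_{\Hc}f_{ij}\le\tau n^2\eps/\I$. Adding the two bounds gives $(1-\xi)\bar f_I\le\eps/\I+O(1/(\tau n))$ for all norm-bounded models. Combine this with (a) and $(1-\alpha)^{-1}(1-\xi)^{-1}\le1+\eta$. \qed

\subsection{Proof of Corollary~\ref*{cor:emp}}

The set $\Ec$ is a uniform subset of $\tau_\Ec N$ pairs, so Lemma~\ref{lem:1} applies to it. The proof of Theorem~\ref{thm:main} uses $\eps$ only as an upper bound on the truncated risk, for two values of $T$. Since $\eps^T_\Ec$ increases with $T$, it suffices to apply Lemma~\ref{lem:0} once, with the larger value and with $\xi=\eta/2$. \qed

\section{Proof of Theorem~\ref*{thm:lower}}

\subsection{The Leading Constant}

Let $a,b$ and $x^\circ$ attain the radius $\I^\circ$ in \eqref{eq:radius} for the proportions $\pi^\circ$. We may take every $x^\circ_c$ in $[\min m^\star,\max m^\star]$. Partition $[n]$ into $V_0,\dots,V_K$, with $|V_0|=\theta n+O(1)$ and $|V_c|=(1-\theta)\pi^\circ_cn+O(1)$. For $c\ge1$, the nodes of $V_c$ have label $c$. The nodes of $V_0$ have label $a$ in the first SBM and label $b$ in the second.

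Embed the $K+1$ parts as the standard basis of $\R^{K+1}$, and take $\hat b=m^\star_{aa}$. Choose $W$ so that the score is $m^\star_{cc'}$ between $V_c$ and $V_{c'}$, is $x_c^\circ$ between $V_0$ and $V_c$, and is $m^\star_{aa}$ within $V_0$. The entries of $W$ are at most $\Lambda$ in absolute value. By the law of large numbers, both SBMs have
\[
\eps\le2\theta(1-\theta)\I^\circ+\theta^2ve^\Lambda+o_\Prob(1).
\]
Their proportions are at least $(1-\theta)\pi^\circ_c-o(1)$, so $\I\ge(1-\theta)\I^\circ-o(1)$. Hence $\eps/(2\I)\le\theta+O(\theta^2)+o_\Prob(1)$.

With probability $1-O(\theta)$, no labeled node lies in $V_0$. Given this event, the input of the procedure has the same law in both SBMs. Its output assigns a single label to all of $V_0$. In one of the two SBMs, this label is wrong with conditional probability at least $1/2$, and then $\err(h)\ge\theta-o(1)$. Part (a) follows for small $\theta$ and large $n$.

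If $V_0$ is instead split evenly between $a$ and $b$, the bound on $\eps/(2\I)$ is unchanged, and every classifier has error at least $\theta/2-o(1)$. This proves the remark about $1/(4\I)$. \qed

\subsection{The Statistical Term}

Let $k=\lfloor(d-K)/2\rfloor$, so that $k\ge d/3$ for $d\ge d_0$, and let $g=\lfloor1/(4\tau)\rfloor\ge1/(8\tau)$. Choose $2k$ disjoint groups of $g$ nodes. Group $t$ lies in $\Cc_1$ for odd $t$ and in $\Cc_2$ for even $t$, which is possible for small $c_0$. The union $\Mc$ of the groups satisfies $d/(12\tau)\le|\Mc|\le k/(2\tau)$.

Put $\varphi(t)=(1,t,\dots,t^{k-1})$. In $\R^K\times\R^k\times\R^k$, padded with a zero if needed, set $z_i=(0,\varphi(t),0)$ for $i$ in group $t$, and $z_j=(e_{c_j},0,x_j)$ for $j\notin\Mc$. Take
\[
\hat b=m^\star_{11},\qquad W=(m^\star_{ab}-m^\star_{11})_{a,b}\oplus\begin{pmatrix}0&I_k\\I_k&0\end{pmatrix}.
\]
Scores between nodes outside $\Mc$ are exact. The score between group $t$ and a node $j\notin\Mc$ is $m^\star_{11}+\varphi(t)^\top x_j$. If $j$ has at most $k$ held-out pairs with $\Mc$, choose $x_j$ by Lagrange interpolation so that all these scores are exact. Otherwise set $x_j=0$. The norms are bounded in terms of $d$ and $\Lambda$.

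\smallskip\noindent\textbf{The excess risk is small.} Condition on one pair between $j$ and $\Mc$ being held out. The number of other such held-out pairs is hypergeometric, with mean at most $k/2$. It reaches $k$ with probability at most $(e/4)^{k/2}\le e^{-k/6}$. Every inexact held-out score equals $m^\star_{11}$ and costs at most $ve^\Lambda$. Counting the pairs inside $\Mc$ as well, and using \eqref{eq:Ibounds},
\[
\frac{\E\eps}\I\le\frac{32e^{2\Lambda}}{\Delta_s^2}\cdot\frac{|\Mc|}n\Bigl(e^{-k/6}+\frac{|\Mc|}n\Bigr).
\]
For large $d_0$ and small $c_0$, Markov's inequality gives $\gamma\eps/\I\le|\Mc|/(8n)$ with probability at least $1/2$.

\smallskip\noindent\textbf{Every linear classifier errs.} On group $t$, the first class score minus the second is a polynomial $P(t)$ of degree less than $k$. Correct classification requires $P(t)\ge0$ for odd $t$ and $P(t)<0$ for even $t$. After adding a small positive constant to $P$, any two consecutive correctly classified groups enclose a sign change. This can happen at most $k-1$ times among the $2k-1$ consecutive pairs. At least $k$ of these pairs therefore contain a misclassified group, so at least $k/2$ groups are misclassified. Thus
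\[
\err(h)\ge\frac{|\Mc|}{4n}\ge\gamma\frac\eps\I+\frac d{96\,\tau n},
\]
which proves (b). \qed

\subsection{The Training Loss}

Let $\Mc=\{1,\dots,\lceil1/\rho_n\rceil\}$, so that $n/\log n\ll|\Mc|\ll n$. All statements below hold with probability tending to one. Every $j\notin\Mc$ has $(1-\tau+o(1))|\Mc|$ training pairs with $\Mc$. Given $\Tc$, the numbers of training edges from these nodes to $\Mc$ are independent. Each is a sum of Bernoulli variables with vanishing parameters and with total mean bounded above and away from zero. By Poisson approximation, it equals $0$, and also $1$, with probability bounded away from zero. Hence each community contains $\Omega(n)$ nodes with no such edge and $\Omega(n)$ nodes with exactly one.

Start from the constant score $m^\star_{11}$. On each pair, its loss exceeds the oracle loss by at most $\Lambda A_{ij}+O(\rho_n)$. The total excess on $\Tc$ is $O(n^2\rho_n)=o(n\log n)$.

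Now take $\hat b=m^\star_{11}$ and $W=\bigl(\begin{smallmatrix}0&I_3\\I_3&0\end{smallmatrix}\bigr)$, and set $z_i=(1,i,i^2,0,0,0)$ for $i\in\Mc$. If $j\notin\Mc$ has a unique training neighbor $t_j\in\Mc$, choose $z_j\in\{0\}^3\times\R^3$ so that
\[
s_{ij}=m^\star_{11}+\lambda\bigl(\tfrac12-(i-t_j)^2\bigr)\qquad(i\in\Mc).
\]
Give all other nodes the embedding $0$. All remaining scores stay equal to $m^\star_{11}$. As $\lambda\to\infty$, the training loss on the modified pairs tends to zero. This saves at least $\log(1/p_{11})=(1+o(1))\log n$ for each of the $\Omega(n)$ modified nodes, so $\hat\eps_\Tc<0$ for large $\lambda$. Every community has $\Omega(n)$ nodes with embedding $0$, so every classifier has error $\Omega(1)$. \qed

\end{document}
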